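# The Schrödinger Bridge between Gaussian Measures Costs More than Its Marginals

Claude

*Autonomous unpublished manuscript*

## Abstract

The Schrödinger bridge between two Gaussians has a closed form, but the formula involves matrix inverses and square roots. Bunne, Hsieh, Cuturi and Krause identified this as the obstacle to using it on high-dimensional, ill-conditioned data. We determine how far the obstacle can be removed when the covariances are accessed through matrix-vector products. Let both spectra lie in $[1/\kappa,1]$, let $\sigma$ be the noise level, and put $\Lambda=\min(\kappa,\sigma^{-2})$ and $L=\log(1/\varepsilon)$. For large $\Lambda$ and $\varepsilon\le\Lambda^{-C}$, evaluating the conditional mean of the bridge to accuracy $\varepsilon$ takes

$$\Theta\Big(\sqrt\kappa\,L^2\,\log\Big(1+\frac{\Lambda}{\sqrt\kappa\,L}\Big)\Big)$$

products. The lower bound holds for all adaptive randomized algorithms, even if the target covariance is diagonal and known. For the optimal transport map, the cost is $\Theta(\sqrt\kappa\log^3\kappa)$ at polynomial accuracy and $\Theta(\kappa L)$ at high accuracy. In contrast, $O(\sqrt\kappa L)$ products suffice to sample either marginal, or to apply the map when the covariances commute. The lower bound exceeds the polynomial degree of the problem, and we prove it by a rank argument on a tree.

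## 1 Introduction

The Schrödinger bridge is the process closest to a reference diffusion among those with prescribed initial and final laws. For Gaussian marginals it can be computed explicitly (Chen et al., 2016; Janati et al., 2020; Mallasto et al., 2021). Bunne et al. (2023) give the drift and the conditional laws of this *Gaussian Schrödinger bridge* (GSB) for a broad class of linear references, and use them to initialize learned bridges.

They also point out that their formulas invert matrices, which scales poorly and is sensitive to conditioning. They leave the removal of these constraints to future work. The usual remedy in large dimension is to touch a covariance only through its products with vectors. For one Gaussian the cost of doing so is well understood: it is of order $\sqrt\kappa$ times a logarithm (Chewi et al., 2024; Dereziński et al., 2026; Zhou and Suzuki, 2026).

We show that coupling two Gaussians costs more, and by exactly how much. Our **contributions** are:

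1. We prove a lower bound on the number of products needed to evaluate or simulate the conditional law of the GSB (Theorem 2 and Corollary 2). To our knowledge, it is the first bound for this problem that exceeds those for a single matrix.
2. We match it up to an absolute constant, jointly in $\kappa$, $\sigma$ and $\varepsilon$, with a deterministic algorithm that inverts neither covariance. In particular, the best bound that is free of the condition number is $\Theta(\sigma^{-2}\log(1/\varepsilon))$.
3. We show that the extra cost is due to noncommutativity (Corollary 1). Without noise and at high accuracy, it raises the dependence on the condition number from $\sqrt\kappa$ to $\kappa$.

## 2 Preliminaries on Gaussian Schrödinger Bridges

Throughout, $c$ and $C$ are positive absolute constants that may change between occurrences. The pairing $\langle u,v\rangle=\sum_i u_iv_i$ is bilinear, also for complex vectors.

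### 2.1 The Closed Form

Let $(X_t)$ be the bridge from $\mathcal N(0,\Sigma)$ to $\mathcal N(0,\Sigma')$ whose reference is $\sigma$ times a Brownian motion. Define

$$T=T_\sigma(\Sigma,\Sigma')=\Sigma'\,h(\Sigma\Sigma'),\qquad h(z)=\frac1{\sigma^2/2+\sqrt{z+\sigma^4/4}}.\tag{1}$$

In the notation of Bunne et al. (2023), $T=C_\sigma^\top\Sigma^{-1}$. By their Theorem 3 and Corollary 1, the drift at time $0$ is $(T-I)x$, and

$$X_1\mid X_0=x\ \sim\ \mathcal N(Tx,\sigma^2T).$$

Given its endpoints, the path is a Brownian bridge. For their other references, the conditional means involve the same matrix $T$ at an effective noise level $\sigma_\star$. At $\sigma=0$, $T$ is the optimal transport map.

### 2.2 A Resolvent Representation

Let $\mu_\sigma$ have density $\sqrt{s-\sigma^4/4}/(\pi s)$ on $s>\sigma^4/4$. The substitution $s=\sigma^4/4+u^2$ gives $h(z)=\int(z+s)^{-1}d\mu_\sigma(s)$, so

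$$T=\int(\Sigma+s\Sigma'^{-1})^{-1}\,d\mu_\sigma(s).\tag{2}$$

With $Z=\Sigma'^{1/2}\Sigma\Sigma'^{1/2}$, every continuous $g$ satisfies

$$\Sigma'g(\Sigma\Sigma')=\Sigma'^{1/2}g(Z)\Sigma'^{1/2},\qquad \|\Sigma'g(\Sigma\Sigma')\|\le\|\Sigma'\|\max_{\operatorname{spec}Z}|g|.\tag{3}$$

These formulas also hold for bounded, positive, invertible operators. The matrix $T$ is unchanged when $\Sigma$, $\Sigma'$ and $\sigma^2$ are multiplied by a common factor.

## 3 The Evaluation Problem and Analysis Overview

An algorithm receives $\kappa,\sigma,\varepsilon$ and a unit vector $v\in\mathbb R^d$, with the promise that $\kappa^{-1}I\preceq\Sigma,\Sigma'\preceq I$. It may adaptively request exact products $\Sigma x$ and $\Sigma'x$. Randomness and all other computation are free. It must output $y$ with $\|y-Tv\|\le\varepsilon$ with probability at least $2/3$.

Let $Q(\kappa,\sigma,\varepsilon)$ be the least budget of products that suffices in every dimension. We write

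$$L=\log\frac1\varepsilon,\qquad\Lambda=\min(\kappa,\sigma^{-2}),\qquad\Phi=\sqrt\kappa\,L^2\log\Big(1+\frac\Lambda{\sqrt\kappa L}\Big).$$

**Technical challenges; related work.** Three lines of work bear on $Q$.

- **Polynomial methods.** Approximating $h$ by a polynomial in $\Sigma\Sigma'$ treats all shifts $s$ in (2) at once and costs $O(\Lambda L)$ products. At $\sigma=0$, $T$ is a matrix geometric mean. Castellini (2019) and Fasi and Iannazzo (2018) study Krylov methods for applying such means.
- **Quadrature and splitting.** One can instead discretize (2), in the spirit of Hale et al. (2008). Each shift gives a saddle-point system, which the accelerated splitting method of Chen and Wei (2023) solves in $O(\sqrt\kappa\log(\kappa/\varepsilon))$ products. This can be much faster for one shift, but different shifts no longer share their products.
- **Degree lower bounds.** Chewi et al. (2024), Dereziński et al. (2026) and Chen et al. (2026) turn the absence of low-degree polynomial approximations into query lower bounds for one matrix. Zhou and Suzuki (2026) obtain sharp bounds for Gaussian sampling by another construction. For inverting or sampling with a positive definite matrix, these bounds are $\sqrt\kappa$ times one logarithm.

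Degree arguments cannot go further here, because $T$ is $\varepsilon$-close to a noncommutative polynomial of degree $O(\sqrt\kappa L)$ (Corollary 1). What has to be shown is that accelerated solvers for different shifts cannot share their work.

**Our approach.** We construct two covariances on a self-similar tree. The output of any computation with $N$ products is then described by nilpotent matrices of rank at most $N$, while each resolvent is described by a point $r(s)$ in a Hilbert space. We arrange for $n$ of these points to lie on one hyperplane at distance at least $1-O(\kappa^{-1/2})$ from the origin. A determinant argument then charges $\sqrt\kappa L$ products to each of them.

Several ingredients are classical. Chains as hard instances go back to Nemirovski and Yudin (1983), and random rotations are a standard way to handle randomized algorithms (Woodworth and Srebro, 2016). Green's functions on trees factor along paths (Woess, 2000). Rank as a measure of noncommutative computation is due to Nisan (1991). The two-chain tree, its hyperplane property and the resulting bound are new to our knowledge.

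## 4 The Geometry of the Hard Instance

### 4.1 A Rank Obstruction

**Lemma 1.** *Let $R$ be a nilpotent complex matrix of rank at most $N$, and let $\alpha\in(0,1]$ and $\beta>0$. Suppose that matrices $V_{\rm out},V_{\rm in}$ satisfy*

$$\|V_{\rm out}R^lV_{\rm in}-I_n\|\le\beta(1+\alpha)^l\qquad\text{for all }l\ge0.$$

*Then $N+n\ge\frac n{2\alpha}\log\frac\alpha{4\beta}$.*

*Proof.* Let $E(z)=I_n-(1-z)V_{\rm out}(I-zR)^{-1}V_{\rm in}$. Since $\det(I-zR)=1$,

$$\det E(z)=\det\begin{pmatrix}I-zR&V_{\rm in}\\(1-z)V_{\rm out}&I_n\end{pmatrix}.$$

The block matrix is affine in $z$, and its slope has rank at most $N+n$. So $\det E$ is a polynomial of degree at most $N+n$.

On the circle $|z|=(1+\alpha)^{-2}$ we have $E(z)=(1-z)\sum_lz^l(I_n-V_{\rm out}R^lV_{\rm in})$, so $\|E(z)\|\le4\beta/\alpha$. Apply the maximum principle to $z^{-(N+n)}\det E(z)$ outside this circle:

$$1=\det E(1)\le(1+\alpha)^{2(N+n)}(4\beta/\alpha)^n.\qquad\blacksquare$$

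### 4.2 Two Covariances on a Tree

A *chain* is a copy of $\{0,1,2,\dots\}$. The tree is made of $A$-chains and $B$-chains. Start with one $A$-chain, whose site $0$ is the root $o$. Hang a new $B$-chain from every site of every $A$-chain, and a new $A$-chain from every site of every $B$-chain. Each chain is attached by an edge to its own site $0$.

On a chain, define $\Delta$ and $\Delta'$ by

$$\langle u,\Delta u\rangle=\sum_{i\ge0}(u_i-u_{i+1})^2,\qquad\langle u,\Delta'u\rangle=u_0^2+\langle u,\Delta u\rangle.$$

Fix a sufficiently small absolute constant $\theta>0$, and let $k$ be a large real parameter. We define two symmetric operators on $\ell^2$ of the tree.

- $A$ equals $I+k^2\Delta$ on each $A$-chain and $I$ on each $B$-chain. It has entry $-\theta$ on each edge attaching a $B$-chain to its parent, and $-\theta\sqrt k$ on each edge attaching an $A$-chain to its parent.
- $B$ is block diagonal. It equals $(k^2/\theta)I$ on each $A$-chain and $I+k^2\Delta'$ on each $B$-chain.

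The sites of the $A$-chains correspond to the set $\mathcal W$ of finite words over the alphabet $\mathcal A=\{\star,0,1,2,\dots\}$. The root is the empty word. The site $w\star$ follows $w$ on its chain. The site $wi$ begins the $A$-chain that hangs from site $i$ of the $B$-chain below $w$. Write $e_o$ for the unit vector at the root.

**Theorem 1.** *For all $k$ larger than an absolute constant, the following hold.*

1. *$\frac12I\preceq A,B\preceq(k^2/\theta)I$.*
2. *For each $s>0$ there are $G(s)>0$ and $r(s)\in\ell^2(\mathcal A)$ such that, for every word $w=\tau_1\cdots\tau_l$,*
$$\big((A+sB^{-1})^{-1}e_o\big)(w)=G(s)\,r_{\tau_1}(s)\cdots r_{\tau_l}(s).$$
3. *Let $\delta\in[2/k,1/10]$ and $m>0$. Let $n$ be the largest integer with $\sum_{j=1}^n\delta e^{(j-1)/m}\le1/10$. There are shifts $s_1,\dots,s_n\in[\frac38k^2\delta^2,k^2]$ and complex vectors $\zeta,\eta_1,\dots,\eta_n\in\ell^2(\mathcal A)$ such that*
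$$\langle\zeta,r(s_j)\rangle=1,\qquad\langle\eta_i,r(s_j)\rangle=\mathbf 1_{i=j},\qquad\|\zeta\|\le1+\frac Ck,\qquad\|\eta_i\|\le Ck^3e^{5m}.$$

The proof is in Appendix B. The main point is the bound on $\|\zeta\|$. Since $B$ is large on the $A$-chains, the decay rate $r_\star(s)$ along them varies slowly with $s$. The $B$-chains supply analytic functions of $s$ that cancel this variation exactly at $n$ shifts. The vectors $\eta_i$ show that these shifts can still be told apart.

## 5 Tight Bounds for Gaussian Schrödinger Bridges

### 5.1 Main Result

**Theorem 2.** *There is an absolute constant $C_0$ with the following property. For all $\kappa$, $\sigma\ge0$ and $\varepsilon>0$ with $\Lambda\ge C_0$ and $\varepsilon\le\Lambda^{-C_0}$,*

$$c\,\Phi\le Q(\kappa,\sigma,\varepsilon)\le C\,\Phi.$$

*The upper bound is attained by a deterministic algorithm. The lower bound holds even if $\Sigma'$ is diagonal and given explicitly, and only products with $\Sigma$ are counted.*

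The optimal algorithm splits (2) near $s=1/(\kappa L^2)$. It treats the larger shifts with one polynomial and the smaller ones with separate accelerated solves (Appendix A). The lower bound is proved in Appendix C.

### 5.2 Consequences

**Corollary 1.** *Under the hypotheses of Theorem 2, there is a noncommutative polynomial $P$ of degree $O(\min(\sqrt\kappa,\Lambda)L)$ with $\|P(\Sigma,\Sigma')-T\|\le\varepsilon$ for all admissible pairs. If $\Sigma$ and $\Sigma'$ commute, then $O(\min(\sqrt\kappa,\Lambda)L)$ products suffice.*

**Corollary 2.** *Assume in addition that $\sigma^2\le\kappa^{-1/2}$ and $2\varepsilon\le\Lambda^{-C_0}$. Sampling $X_1$ given $X_0=x$, within $W_2$ distance $\varepsilon(\|x\|+\sqrt d)$ for every $x$ and $d$, takes $\Theta(\Phi)$ products. Each marginal can be sampled within $W_2$ distance $\varepsilon\sqrt d$ with $O(\sqrt\kappa L)$ products.*

**Examples.** Table 1 lists the main regimes under the hypotheses of Theorem 2. The exponents $a$ and $b\ge C_0$ are fixed.

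| Noise | Accuracy | General covariances | Commuting covariances |
|---|---|---|---|
| $\sigma=0$ | $\varepsilon=\kappa^{-b}$ | $\Theta(\sqrt\kappa\log^3\kappa)$ | $O(\sqrt\kappa\log\kappa)$ |
| $\sigma=0$ | $L=\kappa^a$, $0<a<\frac12$ | $\Theta(\kappa^{1/2+2a}\log\kappa)$ | $O(\kappa^{1/2+a})$ |
| $\sigma=0$ | $L\ge\sqrt\kappa$ | $\Theta(\kappa L)$ | $O(\sqrt\kappa L)$ |
| $\sigma^2=\kappa^{-a}$, $a>\frac12$ | $\varepsilon=\kappa^{-b}$ | $\Theta(\sqrt\kappa\log^3\kappa)$ | $O(\sqrt\kappa\log\kappa)$ |
| $\sigma^2\ge\kappa^{-1/2}$ | $\varepsilon\le\sigma^{2C_0}$ | $\Theta(\sigma^{-2}L)$ | $O(\sigma^{-2}L)$ |

*Table 1: Number of products needed to apply $T$ to a vector.*

## 6 Conclusion and Future Work

We determined, up to constants, the matrix-vector cost of the conditional mean of the GSB. Inversions can always be avoided. Dependence on conditioning can be avoided exactly at the price $\sigma^{-2}\log(1/\varepsilon)$. At low noise, the bridge is strictly harder than its marginals.

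**Limitations.** The bounds concern the conditional law given $X_0$ and the drift at time $0$. We do not treat the drift at interior times, or accuracies coarser than $\Lambda^{-C_0}$. Our hard instances have exponentially large dimension. Some growth is necessary, since $d$ products reveal $\Sigma$, but we do not know whether polynomial dimension suffices. The lower bound does not apply to algorithms that read the entries of $\Sigma$.

## References

- C. Bunne, Y.-P. Hsieh, M. Cuturi, A. Krause. The Schrödinger bridge between Gaussian measures has a closed form. *AISTATS*, 2023. arXiv:2202.05722.
- J. Castellini. Krylov iterative methods for the geometric mean of two matrices times a vector. arXiv:1903.01189, 2019.
- C. Chen, E. Epperly, M. Mahoney, R. Meyer, J. Urschel. A new angle on matrix-vector complexity. arXiv:2611.31955, 2026.
- L. Chen, J. Wei. Accelerated gradient and skew-symmetric splitting methods for a class of monotone operator equations. arXiv:2303.09009, 2023.
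- Y. Chen, T. Georgiou, M. Pavon. Optimal steering of a linear stochastic system to a final probability distribution, Part I. *IEEE Trans. Automat. Control*, 2016.
- S. Chewi, J. de Dios Pont, J. Li, C. Lu, S. Narayanan. Query lower bounds for log-concave sampling. *J. ACM*, 2024.
- M. Dereziński, E. Epperly, R. Meyer. The matrix-vector complexity of $Ax=b$. arXiv:2602.04842, 2026.
- M. Fasi, B. Iannazzo. Computing the weighted geometric mean of two large-scale matrices and its inverse times a vector. *SIAM J. Matrix Anal. Appl.*, 2018.
- N. Hale, N. Higham, L. Trefethen. Computing $A^\alpha$, $\log(A)$, and related matrix functions by contour integrals. *SIAM J. Numer. Anal.*, 2008.
- H. Janati, B. Muzellec, G. Peyré, M. Cuturi. Entropic optimal transport between unbalanced Gaussian measures has a closed form. *NeurIPS*, 2020.
- A. Mallasto, A. Gerolin, H. Q. Minh. Entropy-regularized 2-Wasserstein distance between Gaussian measures. *Information Geometry*, 2021.
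- A. Nemirovski, D. Yudin. *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.
- N. Nisan. Lower bounds for non-commutative computation. *STOC*, 1991.
- G. Papandreou, A. Yuille. Gaussian sampling by local perturbations. *NeurIPS*, 2010.
- L. Trefethen. *Approximation Theory and Approximation Practice*. SIAM, 2013.
- W. Woess. *Random Walks on Infinite Graphs and Groups*. Cambridge University Press, 2000.
- B. Woodworth, N. Srebro. Tight complexity bounds for optimizing composite objectives. *NeurIPS*, 2016.
- H. Zhou, T. Suzuki. On complexity of Gaussian sampling. arXiv:2610.20492, 2026.

## Appendix A. Proof of the Upper Bound

### A.1 One Shift

The following is a version of the splitting method of Chen and Wei (2023). We include a proof for completeness.

**Lemma A.1.** *For any $s>0$, the solution $w$ of*

$$\begin{pmatrix}\Sigma&\sqrt s\,I\\-\sqrt s\,I&\Sigma'\end{pmatrix}w=f\tag{4}$$

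*can be computed within $\varepsilon\|f\|$ using $O(\sqrt\kappa\log(\kappa/\varepsilon))$ products. For $f=(v,0)$, the first block of $w$ is $(\Sigma+s\Sigma'^{-1})^{-1}v$.*

*Proof.* The last claim is block elimination. Let $\alpha=\kappa^{-1/2}$ and $H=\operatorname{diag}(\Sigma,\Sigma')-\alpha^2I$, so that $0\preceq H\preceq(1-\alpha^2)I$. Let $J$ be the skew-symmetric part of the matrix in (4). Starting from $x_0=w_0=0$, iterate

$$\begin{aligned}\big((\alpha^2+\alpha)I+J\big)w_j&=f+\alpha w_{j-1}-H\big((1-\alpha)x_{j-1}+\alpha w_{j-1}\big),\\ x_j&=(1-\alpha)x_{j-1}+\alpha w_j.\end{aligned}$$

Each step uses two products and the inverse of a scalar $2\times2$ matrix. The errors $\tilde w_j=w_j-w$ and $\tilde x_j=x_j-w$ satisfy

$$(\alpha^2I+J)\tilde w_j+H\tilde x_j+\alpha(I-H)(\tilde w_j-\tilde w_{j-1})=0.$$

Pair this with $2\alpha\tilde w_j$, and use $\alpha\tilde w_j=\tilde x_j-(1-\alpha)\tilde x_{j-1}$ in the middle term. With $\|x\|_M^2=\langle x,Mx\rangle$, Cauchy–Schwarz gives

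$$(1+\alpha)\|\tilde x_j\|_H^2+(1+2\alpha)\alpha^2\|\tilde w_j\|_{I-H}^2\le(1-\alpha)\|\tilde x_{j-1}\|_H^2+\alpha^2\|\tilde w_{j-1}\|_{I-H}^2.$$

Hence $\alpha^4\|\tilde w_j\|^2\le(1+\alpha)^{-j}\|w\|^2$. Finally, $\|w\|\le\kappa\|f\|$. ∎

### A.2 All Shifts

Put $z_0=\kappa^{-2}$ and $\lambda=z_0+\sigma^4/4$, so that $\Lambda^{-2}/4\le\lambda\le2\Lambda^{-2}$. The spectrum of $Z$ lies in $[z_0,1]$, where $h\le\Lambda$. For $b\in[\lambda,1]$, write $h=h_-+h_+$ by splitting the integral for $h$ into the parts $s+z_0<b$ and $s+z_0\ge b$.

**Large shifts.** We use the following consequence of Bernstein's theorem (Trefethen, 2013, Theorem 8.2). A function holomorphic and bounded by $M$ on $\operatorname{Re}z>z_0-b/2$ is, on $[z_0,1]$, within $CMb^{-1/2}e^{-cj\sqrt b}$ of a polynomial of degree $j$. On this half-plane, $|h_+|\le2h(z_0)\le2\Lambda$. By (3), we obtain $\Sigma'h_+(\Sigma\Sigma')v$ within $\varepsilon/3$ using $O(L/\sqrt b)$ products.

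**Small shifts.** Split the remaining range into $\lceil\log_2(b/\lambda)\rceil$ intervals, on each of which $s+z_0$ varies by a factor of at most $2$. For $z\ge z_0$, the Taylor polynomial of degree $2j-1$ of $s\mapsto(z+s)^{-1}$ at the midpoint has relative error at most $9^{-j}$ on the interval.

The $j$-point Gauss rule for $\mu_\sigma$ on that interval has positive weights and integrates this polynomial exactly. Its relative error is therefore $O(9^{-j})$, and $j=O(L)$ gives total error at most $\varepsilon/3$. All weights together sum to at most $\mu_\sigma([0,1])\le1$. So it suffices to apply Lemma A.1 at each node with accuracy $\varepsilon/3$.

**Total cost.** Take $b=\max(\lambda,1/(\kappa L^2))$ and put $x=\Lambda/(\sqrt\kappa L)$. The large shifts cost $O(\sqrt\kappa L^2\min(x,1))=O(\Phi)$.

Small shifts occur only if $x>1/2$. In that case $\log\kappa=O(L)$ and $b/\lambda\le4x^2$. There are then $O(L\log(1+x))$ nodes, each costing $O(\sqrt\kappa L)$. The total is $O(\Phi)$. ∎

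## Appendix B. Proof of Theorem 1

Write $\gamma=1/k$ and $K_s=A+sB^{-1}$.

### B.1 Spectral Bounds

Let $A^\circ$ be $A$ without the attaching edges, so that $I\preceq A^\circ\preceq(1+4k^2)I$. On a chain,

$$ku_0^2=k\sum_i(u_i-u_{i+1})(u_i+u_{i+1})\le\langle u,(I+k^2\Delta)u\rangle.\tag{5}$$

An edge attaching a $B$-chain contributes at most $\theta(u_{\rm parent}^2+u_0^2)$ to the quadratic form, in absolute value. An edge attaching an $A$-chain contributes at most $\theta(u_{\rm parent}^2+ku_0^2)$. Summing and using (5) gives

$$(1-2\theta)A^\circ\preceq A\preceq(1+2\theta)A^\circ.$$

Together with $0\preceq\Delta'\preceq4I$, this proves part 1.

### B.2 The Product Formula

For $s>0$, define

$$G=\langle e_o,K_s^{-1}e_o\rangle,\qquad p=\frac\gamma G,\qquad a=1-\frac{\theta^2}p,\qquad t=\frac{\gamma^2s}a.$$

By (5), $K_s\succeq(1-2\theta)k\,e_oe_o^\top$. Hence $p\ge1/2$ and $1/2\le a\le1$. Let $q\in(0,1)$ be the solution of

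$$t=\frac{(1-q)^2}q-\gamma^2.\tag{6}$$

We compute $u=K_s^{-1}e_o$ in three steps.

**Below a site $x$ of a $B$-chain.** The subtree hanging from $x$ is a copy of the whole tree. On it, $u$ equals $\theta\sqrt k\,u(x)K_s^{-1}e_o$. Its value at the root of the copy is $(\theta\sqrt\gamma/p)\,u(x)$. Substituting this into the equation at $x$ replaces the diagonal entry $1$ of $A$ by $a$.

**On the $B$-chain below $w$.** With $B_0=I+k^2\Delta'$, the equation is now $(aI+sB_0^{-1})u=\theta u(w)e_0$. By (6), $(B_0+(s/a)I)^{-1}e_0=(\gamma^2q^{i+1})_{i\ge0}$. Therefore

$$u_i=\frac{\theta u(w)}a\big(\mathbf 1_{i=0}-tq^{i+1}\big).$$

Also $0<(1-tq)/a\le2$, because this number is a diagonal entry of $(aI+sB_0^{-1})^{-1}$.

**On the $A$-chain of the root.** The equation becomes $(k^2\Delta+\omega I)u=e_0$, where

$$\omega=1+\theta at-\theta^2(1-tq)/a>0.$$

Its solution in $\ell^2$ is $u_i=Gr_\star^i$, where $r_\star\in(0,1)$ satisfies $k^2(1-r_\star)^2/r_\star=\omega$ and $1/G=k^2(1-r_\star)/r_\star$.

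By self-similarity, these three steps prove part 2, with

$$r_\star=\frac1{1+\gamma p},\qquad r_i=\frac{\theta^2\sqrt\gamma}{ap}\big(\mathbf 1_{i=0}-tq^{i+1}\big).\tag{7}$$

They also give the identity

$$\frac{p^2}{1+\gamma p}=1+\theta at-\frac{\theta^2(1-tq)}a,\qquad a=1-\frac{\theta^2}p.\tag{8}$$

### B.3 The Hyperplane

For $q_j\in(0,1)$, let $b_j(q)=(q_j-q)/(1-q_jq)$.

**Lemma B.1.** *Suppose that $\sum_j(1-q_j)\le1/10$, and that $F$ is holomorphic and bounded by $M$ on $1/4<|q|<1$. Then there is a holomorphic $H$ on the unit disk with $|H|\le3M$ and $H(q_j)=F(q_j)$ for all $j$.*

*Proof.* Let $b=\prod_jb_j$, so that $|b|\le1$ on the disk. For $|q|\le1/2$ we have $|b_j(q)|\ge1-3(1-q_j)$, and hence $|b|\ge1/2$.

On $1/4<|q|<1/2$, split the Laurent series of $F/b$ as $g_++g_-$, where $g_-=\sum_{l\ge1}c_lq^{-l}$. Then $|c_l|\le2M4^{-l}$. So $g_-$ is holomorphic on $|q|>1/4$, and $|g_-|\le2M$ for $|q|\ge1/2$.

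Put $H=F-bg_-$. It agrees with $F$ at each $q_j$. It equals $bg_+$ on the inner annulus, so it extends to the disk. The bound $3M$ holds for $|q|\ge1/2$, and hence everywhere by the maximum principle. ∎

**Choice of shifts.** Let $q_j=1-\delta e^{(j-1)/m}$, and let $t_j$ be given by (6). Then $\frac34\delta^2\le t_j<1$. The function $t(s)=\gamma^2s/a(s)$ is continuous and takes all positive values, so we may choose $s_j$ with $t(s_j)=t_j$. Then $q(s_j)=q_j$, and $s_j\in[\frac38k^2\delta^2,k^2]$ because $1/2\le a\le1$.

**Analytic continuation.** Regard (8) as an equation for $p$, with independent complex parameters $|t|<8$ and $|q|<1$. On $|p-1|=1/4$ we have $|p^2-1|\ge7/16$, while the difference of the two sides of (8) is $p^2-1+O(\theta+\gamma)$.

For small $\theta$ and $\gamma$, Rouché's theorem gives exactly one root $P(t,q)$ in $|p-1|<1/4$. It is simple, and hence holomorphic in $(t,q)$. At $s_j$, the right side of (8) is $1+O(\theta)$ and $p(s_j)>0$. So $p(s_j)$ lies in this disk and equals $P(t_j,q_j)$.

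At $t=0$, equation (8) does not involve $q$, so $P(0,q)=p_0$ is a constant. By the Schwarz lemma, $(p_0-P(t,q))/t$ is holomorphic and bounded by $1/16$.

On the annulus $1/4<|q|<1$, the function $t(q)$ in (6) satisfies $|t|<8$. With $p=P(t(q),q)$ and $a=1-\theta^2/p$, the function

$$F(q)=\frac{ap}{\theta^2q^2(1+\gamma p)}\cdot\frac{p_0-p}t$$

is therefore holomorphic on the annulus and bounded by an absolute constant.

**The vector $\zeta$.** Let $H$ be given by Lemma B.1. Define $\zeta$ by

$$\zeta_\star=1+\gamma p_0,\qquad\zeta_0=0,\qquad\sum_{i\ge1}\zeta_iq^{i-1}=\sqrt\gamma\,H(q).$$

By Parseval's identity, $\|\zeta\|^2\le1+C\gamma$. At $s=s_j$, formula (7) and $H(q_j)=F(q_j)$ give

$$\langle\zeta,r\rangle=\frac{1+\gamma p_0}{1+\gamma p}-\frac{\gamma\theta^2tq^2}{ap}H(q)=\frac{1+\gamma p_0}{1+\gamma p}-\frac{\gamma(p_0-p)}{1+\gamma p}=1.$$

**The vectors $\eta_i$.** For $l\ge1$, (7) reads $r_l(s_j)=\rho_jq_j^{l-1}$, with $|\rho_j|\ge ck^{-5/2}$. Moreover,

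$$|b_j(q_i)|\ge\frac{|q_i-q_j|}{(1-q_i)+(1-q_j)}=\tanh\frac{|i-j|}{2m}.$$

Since $\int_0^\infty\log\coth x\,dx=\pi^2/8$, it follows that $\prod_{j\ne i}|b_j(q_i)|\ge e^{-\pi^2m/2}\ge e^{-5m}$. Let $\eta_i$ vanish at the letters $\star$ and $0$, and set

$$\sum_{l\ge1}(\eta_i)_l\,q^{l-1}=\frac1{\rho_i}\prod_{j\ne i}\frac{b_j(q)}{b_j(q_i)}.$$

Then $\langle\eta_i,r(s_j)\rangle=\mathbf 1_{i=j}$, and Parseval's identity gives $\|\eta_i\|\le Ck^3e^{5m}$. ∎

## Appendix C. Proof of the Lower Bound

The proof has three steps:

1. reduce arbitrary algorithms to linear computations;
2. describe linear computations on the tree by nilpotent matrices;
3. isolate the shifts $s_j$ from the integral (2) and apply Lemma 1.

Call $y$ *$N$-reachable* for $(A,B,v)$ if it is obtained from $v$ by a finite sequence of linear combinations, multiplications by $B$, and at most $N$ multiplications by $A$. Intermediate vectors may be reused.

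### C.1 From Algorithms to Linear Computations

**Lemma C.1.** *Suppose that a randomized algorithm solves the evaluation problem with $N$ products with $\Sigma$ whenever $\Sigma'$ is diagonal and known. Then for every admissible pair $A,B$ of $D\times D$ matrices and every unit vector $v$, some $N$-reachable $y$ satisfies $\|y-T_\sigma(A,B)v\|\le\sqrt2\,\varepsilon$.*

*Proof.* Choose coordinates in which $B$ is diagonal, and let $M=20D(N+1)$. On $\mathbb R^D\otimes\mathbb R^M$, put $\bar A=A\otimes I$, $\bar B=B\otimes I$ and $\bar v=v\otimes e_1$. Let $U$ be Haar distributed among the orthogonal matrices that commute with $\bar B$. Run the algorithm on $(U\bar AU^\top,\bar B,U\bar v)$. Denote its queries by $x_1,\dots,x_N$ and its output by $x_{N+1}$.

Let $E_\lambda$ be the eigenspaces of $\bar B$. For a vector $x$, let $[x]$ be the span of its projections onto the $E_\lambda$. We condition on the random seed and reveal $U$ on a growing $\bar B$-invariant subspace $S$, starting from $S=[\bar v]$. At step $j$ we first add $[U^\top x_j]$ to $S$. If $j\le N$, we then add $[\bar AU^\top x_j]$, which determines the answer to the query.

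Each revelation evaluates $U$ or $U^\top$ on vectors determined by the past. By invariance of Haar measure, conditionally on the past, $U$ maps the spaces $S^\perp\cap E_\lambda$ onto $(US)^\perp\cap E_\lambda$ by independent uniform isometries.

So at the start of step $j$, the components of $U^\top x_j$ in the spaces $S^\perp\cap E_\lambda$ have known lengths and independent uniform directions. We may generate these directions by projecting a fresh standard Gaussian vector $g_j$. Then

$$U^\top x_j\in S+[g_j].\tag{9}$$

View each $g_j$ as a $D\times M$ matrix, and let $\Gamma\subset\mathbb R^M$ be the span of all their rows. The law of $\Gamma$ is rotation invariant, and its dimension is at most $M/20$. By Markov's inequality, with probability at least $9/10$ the projection of $e_1$ onto $\Gamma$ has squared norm at most $1/2$. Fix an outcome in which this holds and the algorithm succeeds.

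There is then a vector $\psi\perp\Gamma$ with $\langle\psi,e_1\rangle=1$ and $\|\psi\|\le\sqrt2$. The map $\pi=I\otimes\psi^\top$ satisfies

$$\pi\bar A=A\pi,\qquad\pi\bar B=B\pi,\qquad\pi\bar v=v,\qquad\pi[g_j]=0.$$

Spectral projections of $B$ are polynomials in $B$. By (9) and induction, after $j$ queries the space $\pi S$ is spanned by vectors from one computation with $j$ multiplications by $A$. Hence $y=\pi U^\top x_{N+1}$ is $N$-reachable. The correct output is $U(T_\sigma(A,B)v\otimes e_1)$, and $\|\pi\|\le\sqrt2$. This gives the error bound. ∎

### C.2 Linear Computations on the Tree

From now on $A,B$ are the operators of Section 4.2. Cut every $B$-chain to its first $\ell$ sites, deleting everything below the removed sites. Let $A',B'$ be the compressions to this tree.

Let $A_\ell,B_\ell$ be the further compressions to the sites whose path from the root has at most $\ell$ edges outside $B$-chains. These are finite matrices, and they inherit the spectral bounds of Theorem 1. We extend vectors by zero to the full tree.

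**Lemma C.2.** *Let $\ell\ge N$, and let $y$ be $N$-reachable for $(A_\ell,B_\ell,e_o)$. There are vectors $\mathbf b,\mathbf c$ and strictly lower triangular matrices $(R_\tau)_{\tau\in\mathcal A}$, finitely many of them nonzero, such that*

$$y(\tau_1\cdots\tau_l)=\mathbf c^\top R_{\tau_l}\cdots R_{\tau_1}\mathbf b\qquad\text{for every word}.$$

*Every linear combination of the $R_\tau$ has rank at most $N$.*

*Proof.* Only multiplication by $A$ crosses edges outside $B$-chains. The same computation therefore produces $y$ for $(A',B',e_o)$. Write it as

$$u_0=e_o,\qquad u_j=Z_j\sum_{i<j}m_{ji}u_i\quad(Z_j\in\{A',B'\}),\qquad y=\sum_j\mathbf c_ju_j.$$

Split $(m_{ji})=M_A+M_B$ by rows, according to $Z_j$. Both parts are strictly lower triangular, and $M_A$ has at most $N$ nonzero rows. The vector-valued function $\mathbf u(x)=(u_j(x))_j$ satisfies

$$\mathbf u=e_o\otimes e_0+(A'\otimes M_A+B'\otimes M_B)\mathbf u.$$

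Fix a site $w$ of an $A$-chain, and consider its strict descendants. They are joined to the rest of the tree only through the entries $\xi=(A'_{xw})_x$. The vector $\xi$ and the compressions $A^-,B^-$ to these descendants are the same for every $w$, under the natural identification. On the descendants, therefore,

$$\mathbf u=\sum_{i\ge0}(A^-\otimes M_A+B^-\otimes M_B)^i\big(\xi\otimes M_A\mathbf u(w)\big),$$

and the sum is finite by nilpotency.

Evaluating at $w\tau$ gives $\mathbf u(w\tau)=R_\tau\mathbf u(w)$. Here $R_\tau=P_\tau(M_A,M_B)M_A$ for a polynomial $P_\tau$ that does not depend on $w$. Set $R_i=0$ for $i\ge\ell$, and $\mathbf b=\mathbf u(o)$. The common right factor $M_A$ gives the rank bound. ∎

### C.3 The Proof

Suppose that an algorithm succeeds with $N$ products with $\Sigma$.

**Parameters.** Set

$$k=\frac\theta{20}\min(\sqrt\kappa,\Lambda),\qquad\tilde\sigma^2=\frac{\sigma^2k^2}\theta,\qquad\delta=\frac{2\max(1,\tilde\sigma^2)}k,\qquad m=\frac L{60}.$$

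Since $c\sqrt\Lambda\le k\le\Lambda$, the parameter $k$ is large when $C_0$ is. Using $\sigma^2\le1/\Lambda$, we get $2/k\le\delta\le1/10$ and $\delta\le Ck/\Lambda$.

Take $n,s_j,\zeta,\eta_i$ from Theorem 1. Then $1\le n\le k$ and

$$\tilde\sigma^4/4+1\le s_j\le k^2.\tag{10}$$

Maximality of $n$ gives $\delta m(e^{(n+1)/m}-1)\ge1/10$. Hence

$$n\ge\frac m2\log\Big(1+\frac1{10\delta m}\Big)\ge cL\log\Big(1+\frac\Lambda{kL}\Big).\tag{11}$$

**A reachable approximation.** The pair $(\theta A_\ell/k^2,\theta B_\ell/k^2)$ is admissible, and its matrix $T_\sigma$ equals $T_{\tilde\sigma}(A_\ell,B_\ell)$.

As $\ell\to\infty$, the vector $T_{\tilde\sigma}(A_\ell,B_\ell)e_o$ converges to $y^*=T_{\tilde\sigma}(A,B)e_o$. Indeed, by (3) we can replace $h$ by a polynomial with an error that is uniform in $\ell$, and a fixed polynomial applied to $e_o$ is unaffected by the truncation for large $\ell$.

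Lemma C.1 thus gives, for some $\ell\ge N$, an $N$-reachable $y$ with

$$\|y-y^*\|\le3\varepsilon.\tag{12}$$

From here on we restrict $y$ and $y^*$ to $\mathcal W$.

**Isolating one shift.** Define $\phi_s\in\ell^2(\mathcal W)$ by $\phi_s(\tau_1\cdots\tau_l)=\prod_ir_{\tau_i}(s)$, and let $d\nu=G\,d\mu_{\tilde\sigma}$. By (2) and Theorem 1,

$$y^*=\int\phi_s\,d\nu(s).$$

The measure $\nu$ has finite mass $y^*(o)$. Also $\|\phi_s\|\le\|K_s^{-1}\|\|K_s\|\le Ck^2$ for all $s$. So $\mathsf H=\int\phi_s\phi_s^\top d\nu(s)$ is a bounded positive semidefinite operator.

For $s\le k^2+1$ we have $G\ge ck^{-2}$, $\|K_s^{-1}\|\le2$ and $\|\partial_sK_s^{-1}\|\le4$. Hence $\|\partial_s\phi_s\|\le Ck^4$ there. By (10), the density of $\nu$ is at least $ck^{-4}$ on $[s_j,s_j+1]$. Averaging over $[s_j,s_j+\varepsilon^{1/3}]$ shows that every real $f\in\ell^2(\mathcal W)$ satisfies

$$\langle f,\phi_{s_j}\rangle^2\le Ck^4\varepsilon^{-1/3}\langle f,\mathsf Hf\rangle+Ck^8\varepsilon^{2/3}\|f\|^2\le Ck^8\varepsilon^{-1/3}\langle f,(\mathsf H+\varepsilon I)f\rangle.$$

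Apply this to $f_j=(\mathsf H+\varepsilon I)^{-1}\phi_{s_j}$. It gives $\varepsilon\|f_j\|^2\le\langle f_j,\phi_{s_j}\rangle\le Ck^8\varepsilon^{-1/3}$. Therefore

$$\|\mathsf Hf_j-\phi_{s_j}\|=\varepsilon\|f_j\|\le Ck^4\varepsilon^{1/3}.\tag{13}$$

**Test vectors.** Fix $i,j\le n$ and $l\ge0$. Let $g=\zeta^{\otimes l}\otimes\eta_i$, viewed as a vector supported on words of length $l+1$. By Theorem 1,

$$\langle g,\phi_{s_j}\rangle=\mathbf 1_{i=j},\qquad\|g\|=\|\zeta\|^l\|\eta_i\|.$$

Define $\chi(ww')=f_j(w)g(w')$ when $w'$ has length $l+1$, and $\chi=0$ on shorter words. A word has at most one such decomposition, so $\|\chi\|=\|f_j\|\|g\|$. Since $\phi_s(ww')=\phi_s(w)\phi_s(w')$,

$$\langle y^*,\chi\rangle=\int\langle f_j,\phi_s\rangle\langle g,\phi_s\rangle\,d\nu(s)=\langle\mathsf Hf_j,g\rangle.$$

Combining this with (12) and (13) yields

$$\big|\langle y,\chi\rangle-\mathbf 1_{i=j}\big|\le Ck^4\varepsilon^{1/3}\|g\|\le Ck^7\varepsilon^{1/4}\|\zeta\|^l,\tag{14}$$

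where we used $e^{5m}=\varepsilon^{-1/12}$.

**Applying the rank obstruction.** Take the matrices of Lemma C.2, and put $R=\sum_\tau\zeta_\tau R_\tau$. This matrix is nilpotent and has rank at most $N$. Define the $i$-th row of $V_{\rm out}$ and the $j$-th column of $V_{\rm in}$ as

$$\mathbf c^\top\sum_\tau(\eta_i)_\tau R_\tau\qquad\text{and}\qquad\sum_{w=\tau_1\cdots\tau_h}f_j(w)\,R_{\tau_h}\cdots R_{\tau_1}\mathbf b.$$

All these sums have finitely many nonzero terms, and $\langle y,\chi\rangle=(V_{\rm out}R^lV_{\rm in})_{ij}$.

Since $n\le k$, inequality (14) verifies the hypothesis of Lemma 1 with $\alpha=C/k$ and $\beta=Ck^8\varepsilon^{1/4}$. For large $C_0$ we have $\alpha\le1$ and $\alpha/(4\beta)\ge\varepsilon^{-1/8}$. Hence $N+n\ge c\,nkL$. As $kL$ is large, (11) gives

$$N\ge c\,kL^2\log\Big(1+\frac\Lambda{kL}\Big).$$

If $\sqrt\kappa\le\Lambda$, the right side is at least $c\Phi$. Otherwise it is at least $c\Lambda L$, which is at least $c\Phi$ because $\log(1+x)\le x$. This completes the proof of Theorem 2. ∎

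## Appendix D. Proofs of the Corollaries

**Corollary 1.** In Appendix A.2, take $b=\lambda$ if $\Lambda<\sqrt\kappa$, and $b=1$ otherwise. The coefficients of the algorithm do not depend on $\Sigma$, $\Sigma'$ or $v$. Its output is therefore $P(\Sigma,\Sigma')v$ for a fixed polynomial $P$. Separate solves do not add their degrees, so $\deg P=O(\Lambda L)$ in the first case and $O(\sqrt\kappa L)$ in the second.

If the covariances commute, write $P=\sum_i\Sigma^iP_i(\Sigma')$. Compute all the vectors $\Sigma'^jv$, and then apply Horner's rule in $\Sigma$. This takes at most $2\deg P$ products. ∎

**Corollary 2.** For the lower bound, run the sampler at $x=\rho v$ and divide its output by $\rho$. As $\rho\to\infty$, the root-mean-square distance to $Tv$ is at most $\varepsilon+o(1)$. By Markov's inequality, for large $\rho$ this solves the evaluation problem at accuracy $2\varepsilon$.

For the upper bound, note that $\kappa\le\Lambda^2$. Hence $\log\kappa=O(L)$ and $\sqrt\kappa L=O(\Phi)$. By Bernstein's theorem, $\sqrt z$ has a polynomial approximation of degree $O(\sqrt\kappa L)$ on $[1/\kappa,1]$ whose error is any fixed power of $\varepsilon$. This samples the marginals.

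It remains to sample $\mathcal N(0,T)$. Appendix A.2, run at accuracy $c\varepsilon^2$, gives

$$\hat T=\Sigma'h_+(\Sigma\Sigma')+\sum_jc_j(\Sigma+s_j\Sigma'^{-1})^{-1},\qquad c_j>0,$$

where the $s_j$ now denote the quadrature nodes. We have $\|\hat T^{1/2}-T^{1/2}\|\le\|\hat T-T\|^{1/2}\le\varepsilon/2$. We sample each summand independently, using fresh $\xi\sim\mathcal N(0,\Sigma)$ and $\xi'\sim\mathcal N(0,\Sigma')$.

- For a node $s$, solve (4) with $f=(\xi,\xi')$, as in the perturbation method of Papandreou and Yuille (2010). The first block is $(\Sigma+s\Sigma'^{-1})^{-1}(\xi-\sqrt s\,\Sigma'^{-1}\xi')$. Its covariance is $(\Sigma+s\Sigma'^{-1})^{-1}$.
- For the first summand, $\sqrt{h_+}(\Sigma'\Sigma)\,\xi'$ has covariance $\Sigma'h_+(\Sigma\Sigma')$. On the half-plane of Appendix A.2 we have $\operatorname{Re}h_+>0$. So $\sqrt{h_+}$ is holomorphic there, and it has polynomial approximations of the same order of degree as $h_+$.

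Every step is a linear map of standard Gaussian vectors. Computing each map to an operator-norm accuracy that is a sufficiently large fixed power of $\varepsilon$ keeps the total $W_2$ error below $\varepsilon\sqrt d$, at cost $O(\Phi)$. Multiply this sample by $\sigma\le1$ and add the approximation of $Tx$ from Theorem 2. ∎
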